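# Smooth Coordinate-Free Stationary Methods for Coupled Nonlinear Systems: A Threshold at Three Coupling Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan's approximate Newton method solves a coupled system $G(u,t)=0$, $N(u,t)=0$, with $u\in\mathbb R^n$ and $t\in\mathbb R^m$, by calling an iteration $S$ that solves the first equation for fixed $t$. How contractive $S$ has to be depends on the coupling. We ask whether some method of the same kind converges locally at every regular solution, given only that $\|S_u\|_2\le r<1$. The methods considered retain only the current iterate, use no transposed derivative of $S$, are differentiable at the solution, and are coordinate-free in $u$ apart from one fixed vector per call. Convergence means that the linearized iteration has spectral radius below one. For $m\le2$ we construct such a method with $O(1/(1-r))$ calls per step, and we show that the least possible number of calls has order $\min\{n,1/(1-r)\}$. For $m\ge3$ every such method needs at least $(n-2)/9$ calls per step, however small $r>0$ may be. The obstruction is topological.

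**Keywords:** Coupled nonlinear systems, approximate Newton methods, bordered systems, stationary iterations, lower bounds.

## 1. Introduction

Suppose that a solver for $G(u,t)=0$, where $u\in\mathbb R^n$ and $t\in\mathbb R^m$, is given as an iteration $u\leftarrow S(u,t)$, and that $t$ is to be determined by $m$ further equations $N(u,t)=0$. With $z=(u,t)$, the system and its Jacobian can be written as

$$\begin{pmatrix}u-S(u,t)\\ N(u,t)\end{pmatrix}=0,\qquad J=\begin{pmatrix}I-S_u&-S_t\\ N_u&N_t\end{pmatrix}.$$

Subscripts $u,t,z$ on functions denote derivatives, and norms are Euclidean unless marked otherwise. A solution $z^*$ is regular if $J$ is nonsingular there. The case $m=1$ includes the corrector step of path following.

Chan's Algorithm ANM [5] treats this system with $m+1$ calls of the solver per step. It forms $w=S(u,t)-u$ and $v=-S_t$, solves $(N_t-N_uv)d=-(N+N_uw)$, and moves to $(u+w-vd,\ t+d)$. Its convergence factor is $\rho(PS_u)$, where $P=I+v(N_t-N_uv)^{-1}N_u$. When this factor is too large, Chan replaces $S$ by the map $\hat S$ that performs $k$ sweeps of $S$.

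No value of $k$ serves for all couplings. For example, let $n=m=1$, $0<r<1$ and

$$S=ru+(1-r)t,\qquad N=u-(1-r^k/2)\,t.$$

The solution is regular and $S$ has contraction factor $r$, but ANM with $k$ sweeps has convergence factor $2-r^k>1$. It is natural to ask whether a better use of the calls would remove this defect. *Is there an iteration like ANM whose convergence, and whose number of calls per step, are guaranteed by the contraction factor of $S$ alone?*

Variants of ANM are developed in [1, 11]. To our knowledge, their convergence results also require the inner iteration to be accurate enough for the problem at hand. One-shot methods for linear inverse problems converge with any fixed number of sweeps and a small step [3], but they use an adjoint solver.

Without transposed products, a general linear system requires order $n$ matrix-vector products [8], and for normal matrices the cost is governed by the angular gap in the spectrum [6]. These bounds do not settle our question. Our matrix $J$ is within $\|S_u\|$ of a modification of the identity of rank at most $2m$, and methods with memory handle it with few calls per step (see Section 6). Limitations peculiar to stationary iterations are known for global root finding [10, 14], whereas our question is local.

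In Section 2, we define the class of methods: they are memoryless, transpose-free, differentiable at the solution and essentially coordinate-free in $u$. We then give an algorithm for $m\le2$. In Section 3, we prove that it converges locally at every regular solution with $\|S_u\|\le r$, using $O(1/(1-r))$ calls per step. In Section 4, we construct a family of linear test problems for an arbitrary method of the class. In Section 5, we use it to show that for $m\ge3$ the same guarantee costs at least $(n-2)/9$ calls per step, a fixed fraction of the cost of forming $S_u$ column by column. We also show that the count for $m\le2$ has optimal order when $n\ge1/(1-r)$. Section 6 discusses the restrictions on the class.

## 2. Algorithm

Fix $n,m\ge1$ and $0<r<1$. We call $(S,N,z^*)$ an *admissible problem* if $S$ and $N$ are $C^2$, $z^*$ is a regular solution, and $\|S_u(z^*)\|\le r$.

A *call* with argument $x\in\mathbb R^{n+m}$ returns either the value $S(x)$ or a directional derivative $S_z(x')x$ at a chosen point $x'$. Exact derivatives correspond to neglecting the differencing error, as in [5]. Evaluations of $G$ may also be counted as calls, since we can take $G=u-S$ in the lower bounds.

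**Definition 2.1.** A *stationary method with $q\ge1$ calls* is an iteration $z\leftarrow F(z)$ of the following form. The kind of each call is fixed in advance. The input of the $j$-th call is $\phi_j(z,y_1,\dots,y_{j-1};N)$, its result is $y_j$, and

$$F(z)=\phi_{q+1}(z,y_1,\dots,y_q;N).$$

The maps $\phi_j$ may depend on $n,m,r$ and on the whole function $N$. They are defined everywhere, for instance as zero where a formula breaks down. We require a subspace $E\subset\mathbb R^n$ with $\dim E\le q$ such that

$$\phi_j(Qz,Qy_1,\dots,Qy_{j-1};N\circ Q^{-1})=Q\,\phi_j(z,y_1,\dots,y_{j-1};N)\tag{2.1}$$

for every orthogonal transformation $Q$ of the variable $u$ that fixes $E$ pointwise.

The method is *universal* if, for every admissible problem, the $\phi_j$ are differentiable in $(z,y_1,\dots,y_{j-1})$ at the values arising from $z=z^*$, and

$$F(z^*)=z^*,\qquad \rho(F_z(z^*))<1.$$

Condition (2.1) holds whenever $n$-vectors are handled only through linear combinations and inner products, starting from $u$, the results of calls, the gradients of $N$ and up to $q$ fixed vectors. It places no restriction on the treatment of $t$. Thus ANM with any fixed number of sweeps is a stationary method. So is Newton's method, with $q=n+m+1$ and $E=\mathbb R^n$, and it is universal.

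The difficulty for a method with few calls lies in the Schur complement

$$\Sigma=N_t+N_u(I-S_u)^{-1}S_t.$$

A few calls need not even reveal the sign of $\det\Sigma$, much as in adaptive control with a gain of unknown sign [13]. For $m=1$ the remedy is that $\Sigma^2>0$. Squaring is a familiar device for indefinite systems with real spectrum (see [4]).

For $m=2$ squaring is not enough, because $\Sigma$ may be a rotation. However, if $Y$ is a reflection, then $Y\Sigma^2$ has negative determinant. Its two eigenvalues are therefore real, and those of $(Y\Sigma^2)^2$ are positive. We cannot apply $\Sigma$ itself, but we can scale the Jacobian so that its small eigenvalues behave in the same way.

Let $k$ be the least integer with $r^k\le1/16$, and let $\hat S$ consist of $k$ sweeps of $S$ with $t$ fixed. Let $Y$ change the sign of the last component of a vector in $\mathbb R^{n+m}$.

**Algorithm SRM** (*Squared Residual Method*, $m\le2$). One step from $z$ is as follows.

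1. Compute $\hat S$ and $\hat S_t$ at $z$. Using Frobenius norms at $z$, set
$$\eta=\tfrac1{256}\left(\|\hat S_t\|_F^2\|N_u\|_F^2+\|N_t\|_F^2\right)^{-1/2}.$$
2. With this $\eta$ held fixed, define
$$R(u',t')=\begin{pmatrix}u'-\hat S(u',t')\\ \eta N(u',t')\end{pmatrix},\qquad D(w)=R(z+w)-R(z).$$
3. Compute $w=D(R(z))$.
4. If $m=2$, replace $w$ by $YD(D(Yw))$.
5. Set $F(z)=z-w$.

A step uses $2m$ values and $m$ directional derivatives of $\hat S$. Since $k\le4/(1-r)$, it makes $3mk\le24/(1-r)$ calls. Condition (2.1) holds with $E=0$.

## 3. Convergence

In this section all matrices are evaluated at the solution of an admissible problem. By the chain rule, the Jacobian of $R$ is

$$K=\begin{pmatrix}I-S_u^k&-\hat S_t\\ \eta N_u&\eta N_t\end{pmatrix}=\begin{pmatrix}I+S_u+\dots+S_u^{k-1}&0\\0&\eta I\end{pmatrix}J.\tag{3.1}$$

This matrix is nonsingular for every $\eta>0$. In particular it has no zero row or column, so the expression in parentheses in Step 1 is positive. Hence the algorithm is well defined and differentiable near $z^*$.

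To first order, $R(z)=K(z-z^*)$ and $D(w)=Kw$. The variation of $\eta$ does not contribute, because $\eta$ multiplies quantities that vanish at $z^*$. Therefore

$$F_z=I-W^2,\qquad W=\begin{cases}K,&m=1,\\ YK^2,&m=2.\end{cases}$$

**Lemma 3.1.** *The matrix $W$ has $n$ eigenvalues in the disc $|\lambda-1|\le1/3$. Its other $m$ eigenvalues are real and satisfy $0<|\lambda|\le1/3$.*

*Proof.* We have $\|S_u^k\|\le1/16$, $\eta\|N_t\|\le1/16$ and $\eta\|\hat S_t\|\|N_u\|\le1/256$. A similarity by $\operatorname{diag}(I,\beta I)$, which commutes with $Y$, therefore makes both off-diagonal blocks of $K$ at most $1/16$ in norm. With $\Pi=\operatorname{diag}(I_n,0)$ we then have $\|K-\Pi\|\le1/8$. Since $Y\Pi^2=\Pi$, in both cases

$$\|W-\Pi\|\le\tfrac28+\tfrac1{64}<\tfrac13 .$$

The Bauer–Fike theorem, together with continuity along the segment from $\Pi$ to $W$, places $n$ eigenvalues within $1/3$ of $1$ and $m$ within $1/3$ of $0$.

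Each group is closed under conjugation, and $W$ is nonsingular. This settles $m=1$. For $m=2$, the first group has positive product and $\det W=-(\det K)^2<0$. The two small eigenvalues thus have negative product, so they are real. ∎

In the first group $|1-\lambda^2|\le7/9$, and in the second $8/9\le1-\lambda^2<1$. Every eigenvalue also satisfies $|\lambda|\ge\|K^{-1}\|^{-m}$. We have proved the following.

**Theorem 3.1.** *For $m\le2$, Algorithm SRM is a universal stationary method with at most $24/(1-r)$ calls. On every admissible problem,*

$$\rho(F_z)\le1-\|K^{-1}\|^{-2m}.$$

## 4. A Family of Test Problems

We now fix an arbitrary universal stationary method with $q$ calls and an integer $1\le\mu\le m$. We assume that

$$n\ge\mu+(3+2\mu)q.\tag{4.1}$$

Let $\iota:\mathbb R^\mu\to\mathbb R^n$ be the inclusion of the first $\mu$ coordinates, and take

$$N(u,t)=(u_1,\dots,u_\mu,t_{\mu+1},\dots,t_m).$$

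The test solvers will be linear maps $S:\mathbb R^{n+m}\to\mathbb R^n$, so that $z^*=0$. We write $J(S)$ for the Jacobian.

We first run one step from $z=0$ and choose the answers as the calls are made, in the manner of the resisting oracles of [12]. Let $x_j$ be the $j$-th argument. If it lies in the span of the earlier ones, we answer by linearity. Otherwise, let $\hat x_j$ be its normalized component orthogonal to them. Choose a unit vector $b_j\in\mathbb R^n$ orthogonal to the range of $\iota$, to the $u$-parts of $x_1,\dots,x_j$, and to the earlier $b_i$. Set $S_0\hat x_j=(r/2)b_j$.

Finally, put $S_0=0$ on the orthogonal complement of $V=\operatorname{span}\{x_j\}$. Then $\|S_0\|\le r/2$ and $\iota^TS_0=0$. Consequently

$$Z=\ker J(S_0)=\{z:\ u=S_0z,\ t_{\mu+1}=\dots=t_m=0\}$$

has dimension $\mu$. Moreover $V\cap Z=0$: if $z=\sum_{j\le l}c_j\hat x_j$ with $c_l\ne0$, then $b_l^T(u-S_0z)=-rc_l/2\neq0$.

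Let $H\subset\mathbb R^n$ be the orthogonal complement of $E$, the range of $\iota$, the $b_j$ and the $u$-parts of the $x_j$. By (4.1), $\dim H\ge2\mu q$. Write $\mathbb R^{n+m}=X\oplus H$ as an orthogonal sum, so that $V,Z\subset X$. Choose a linear map $\pi:\mathbb R^{n+m}\to\mathbb R^\mu$ with $\|\pi\|\le1$ that vanishes on $V\oplus H$ and is bijective on $Z$.

**Lemma 4.1.** *Let $\sigma$ be a $\mu\times\mu$ matrix. The equations $u-S_0z=\iota\sigma\pi z$, $Nz=0$ have a nonzero solution if and only if $\sigma$ is singular. All solutions lie in $Z$.*

*Proof.* Applying $\iota^T$ to the first equation gives $\sigma\pi z=0$. Hence the solutions are exactly the $z\in Z$ with $\sigma\pi z=0$. ∎

Let $\mathcal F$ be the affine space of linear solvers that agree with $S_0$ on $V$. The step from $z=0$ is the same for all of them. By Lemma 4.1, the solver $S_1=S_0+(r/4)\iota\pi$ and all nearby members of $\mathcal F$ are admissible. The $\phi_j$ are therefore differentiable along this step, with derivatives independent of $S\in\mathcal F$. It follows that

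$$T(S)=I-F_z(0)$$

is defined for every $S\in\mathcal F$ and is a polynomial in the entries of $S$.

Orthogonal transformations of $H$ fix $E$, $N$ and all the answers. By (2.1) they commute with the derivatives of the $\phi_j$. The transformation $-I_H$ rules out terms between $X$ and $H$, and a map of $H$ that commutes with every orthogonal map is a scalar. This gives the following rule.

> **(L)** In the linearized step, the $X$-component of each argument, and of the output, is a fixed linear function of the $X$-components of the input and the earlier answers. Its $H$-component is a combination of their $H$-components with fixed scalar coefficients.

**Lemma 4.2.** *For every $S\in\mathcal F$, $\ker J(S)\subset\ker T(S)$.*

*Proof.* Let $F(z;c)$ be the step for the solver $x\mapsto Sx+c$. If $S$ is admissible and $Nz=0$, then $c=u-Sz$ gives an admissible problem with solution $z$. Thus $F(z;u-Sz)=z$ on $\ker N$. Differentiating at $0$ gives

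$$T(S)z=F_c(0;0)(u-Sz),\qquad z\in\ker N.$$

Both sides are polynomial in $S$ and agree on an open subset of $\mathcal F$. They therefore agree on all of $\mathcal F$, and the lemma follows. ∎

Consider $S=S_1+A$, where $A$ maps $H$ to itself and vanishes on $X$. By (L), an input $h\in H$ produces the linearized arguments $p_j(A)h$, and $T(S)h=p(A)h$. Here $p_j$ and $p$ are real polynomials determined by the scalars in (L), with $\deg p_j<j$ and $\deg p\le q$.

This solver is admissible when $\|A\|\le r$. Since $\dim H\ge2$, any complex $\zeta$ with $|\zeta|\le r$ is an eigenvalue of such an $A$. Using also Lemma 4.2 with $A=I_H$, we obtain

$$|1-p(\zeta)|<1\quad(|\zeta|\le r),\qquad p(1)=0.\tag{4.2}$$

Let $s\ge1$ be the multiplicity of the zero at $1$. Put

$$\xi=\zeta-1,\qquad \mathcal R=\mathbb R[\xi]/(\xi^s),\qquad \Theta=\mathcal R^{\mu\times\mu}.$$

For vectors and matrices over $\mathcal R$, the subscript $j$ denotes the coefficient of $\xi^j$. We shall attach a solver to each $\theta=\theta_0+\theta_1\xi+\dots\in\Theta$.

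Split $H=H_1\oplus H_2$ orthogonally, with $\dim H_1=2\mu q$. Identify $H_1$ with $\mathbb R^\mu[\zeta]/(\zeta^{2q})$ so that the coordinate monomials are orthogonal and those of degree $j$ have length $(r/8)^{j+1}$. Since $p(0)\ne0$, each $h\in H_1$ has a unique representation $h=\psi/p$ modulo $\zeta^{2q}$ with $\deg\psi<2q$. Define

$$B_\theta h=\operatorname*{Res}_{\zeta=1}\frac{\theta\psi}{p}.$$

Note that $B_\theta h=0$ if $h$ is a polynomial of degree less than $q$, because then $\psi=ph$.

Let $S_\theta$ vanish on $H_2$, and set

$$S_\theta(z+h)=S_0z+\iota B_\theta h+(\zeta h+\pi z),\qquad z\in X,\ h\in H_1.$$

The term in parentheses lies in $H_1$, with $\pi z$ regarded as a constant polynomial. Then $S_\theta\in\mathcal F$ and $\|S_\theta\|\le3r/4+\|B_\theta\|$. Hence $\|S_\theta\|\le r$ on a neighborhood $\mathcal O=\{\theta:\max_j\|\theta_j\|<\epsilon_0\}$ of zero.

**Lemma 4.3.** *$J(S_\theta)$ is singular if and only if $\theta_0$ is singular. For $\theta\in\mathcal O$ the same is true of $T(S_\theta)$.*

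*Proof.* A null vector of $J(S_\theta)$ has no component in $H_2$ and satisfies $h=\pi z/(1-\zeta)$. Since $p(1)=0$, the corresponding $\psi$ is the polynomial $p\,\pi z/(1-\zeta)$. Thus $B_\theta h=-\theta_0\pi z$, and Lemma 4.1 applies. The second statement follows from Lemma 4.2 and universality. ∎

Call two square polynomial matrices in $\theta$ *equivalent* if, after identity blocks are appended, they differ by left and right polynomial factors of constant nonzero determinant.

**Lemma 4.4.** *There is a real subspace $\Lambda\subset\mathcal R^\mu\times\mathcal R^\mu$ of dimension $s\mu$, independent of $\theta$, such that $T(S_\theta)$ is equivalent to*

$$L_\theta:\Lambda\to\mathcal R^\mu,\qquad L_\theta(f,g)=g-\theta f.$$

*Proof.* On $H_2$ the matrix $T(S_\theta)$ acts as the nonzero scalar $p(0)$. For an input $z+h\in X\oplus H_1$, put $\omega_i=B_\theta(\zeta^ih)$ for $0\le i<q$.

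We claim that the $j$-th linearized argument is $\ell_j+p_jh+\varphi_j$, where $\ell_j\in X$, $\varphi_j$ is a polynomial of degree less than $j-1$, and both are linear functions of $(z,\omega)$ with coefficients independent of $\theta$. Indeed, $B_\theta(p_jh)$ is a fixed combination of the $\omega_i$, and $B_\theta\varphi_j=0$. The $H$-component of the answer is $\zeta p_jh+\zeta\varphi_j+\pi\ell_j$. The claim now follows from (L) by induction. In the same way,

$$T(S_\theta)(z+h)=\ell(z,\omega)+ph+\varphi(z,\omega),\qquad \ell\in X,\quad\deg\varphi<q.$$

Use $\psi=ph$ as the variable in place of $h$. The coefficients of $\zeta^q,\dots,\zeta^{2q-1}$ in the output are those of $\psi$. The matrix is therefore block triangular with one identity block, and the other diagonal block is obtained by taking $\deg\psi<q$. For such $\psi$,

$$\omega_i=\operatorname*{Res}_{\zeta=1}\frac{\zeta^i\theta\psi}{p}=\big((1+\xi)^i\,\theta f\big)_{s-1},\qquad f=\frac{\xi^s\psi}{p}\bmod\xi^s .$$

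This block thus has the form $M_0+M_1\theta M_2$, with constant real linear maps $M_i$ and $M_2(z,\psi)=f$. It is a Schur complement in, and so equivalent to,

$$\begin{pmatrix}M_0&M_1\\-\theta M_2&I\end{pmatrix}.$$

This last matrix is nonsingular for some $\theta$. Hence its first block row is onto and has a kernel of dimension $s\mu$, on which $(w,g)\mapsto(M_2w,g)$ is injective. Let $\Lambda$ be the image of the kernel. Splitting the domain into the kernel and a complement gives a block triangular matrix whose diagonal blocks are $L_\theta$ and a constant nonsingular matrix. ∎

## 5. Lower Bounds

By Lemmas 4.3 and 4.4,

$$L_\theta\text{ is nonsingular whenever }\theta\in\mathcal O\text{ and }\det\theta_0\ne0.\tag{5.1}$$

We shall show that this property is very restrictive. Near a generic point with $\theta_0=0$, it forces the singular part of $L_\theta$ to consist of copies of $\theta_0$. In particular, the method cannot imitate the factor $\theta_0^T$ that the normal equations would supply.

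Let $\Theta^*=\{\theta\in\Theta:\theta_0=0\}$. A nonzero $f\in\mathcal R^\mu$ has *order* $j$ if $f=\xi^j\tilde f$ with $\tilde f_0\ne0$. The row $l=\tilde f_0^T/(\tilde f_0^T\tilde f)$ then satisfies $l\tilde f=1$, which has two consequences.

- The map $\theta\mapsto\theta f$ sends $\Theta$ onto $\xi^j\mathcal R^\mu$ and $\Theta^*$ onto $\xi^{j+1}\mathcal R^\mu$.
- Every real matrix $\Delta$ with $\Delta f_j=0$ is the constant term of some $\delta\in\Theta$ with $\delta f=0$, namely $\delta=\Delta(I-\tilde fl)$.

The next two lemmas hold for every $s\ge1$.

**Lemma 5.1.** *Let a real subspace $\Gamma$ of pairs $(f,g)\in\mathcal R^\mu\times\mathcal R^\mu$ contain a pair $(f,\theta f)$ with $\theta\in\mathcal O$ and $f_0\ne0$. Then either $g_0=0$ throughout $\Gamma$, or $\Gamma$ contains such a pair with $\theta_0$ nonsingular.*

*Proof.* If $g_0$ does not vanish on $\Gamma$, there are pairs $(f',g')\in\Gamma$ arbitrarily close to the given one with $f_0'\neq 0$ and $g_0'\ne0$. Let $l'$ be the row attached to $f'$. Then $\theta'=\theta+(g'-\theta f')l'$ is close to $\theta$, and $\theta'f'=g'$.

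Nonsingular matrices are dense among those taking $f_0'$ to $g_0'$. A further small correction $\delta$ with $\delta f'=0$ therefore makes $\theta_0'$ nonsingular. ∎

Below, *generic* means outside a semialgebraic set of smaller dimension. We use the usual rules for the dimensions of semialgebraic sets and their fibers [2].

**Lemma 5.2.** *Let $\Lambda$ have dimension $s\mu$ and satisfy (5.1). In suitable fixed bases, $L_\theta$ is block triangular, and each diagonal block either equals $\theta_0$ or is nonsingular at generic points of $\Theta^*$.*

*Proof.* We use induction on $s$. Let $s=1$. If $L_0$ is singular, then $\Lambda$ contains a pair $(f,0)$ with $f\ne0$. Lemma 5.1 and (5.1) give $\Lambda=\mathbb R^\mu\times0$, so $L_\theta$ is $\theta_0$ in a suitable basis.

Let $s\ge2$. Denote reduction modulo $\xi^j$ by a superscript $(j)$, and put

$$e_j=\dim\Lambda^{(j)}-j\mu.$$

By (5.1), $L^{(j)}_\theta$ is onto for some $\theta$, so $e_j\ge0$. The pairs in $\Lambda$ divisible by $\xi^j$ form a subspace $\Lambda_j$ of dimension $(s-j)\mu-e_j$.

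If $e_j=0$ for some $0<j<s$, then $L_\theta$ is block triangular, with square diagonal blocks $L_\theta^{(j)}$ and $L_\theta:\Lambda_j\to\xi^j\mathcal R^\mu$. These have the same form as $L_\theta$, with $j$ and $s-j$ in place of $s$. They satisfy (5.1), so the induction hypothesis applies.

We may thus assume that $e_j\ge1$ for $0<j<s$, and we shall prove that $L_\theta$ is nonsingular at generic points of $\Theta^*$. Since $e_1\ge1$, the coefficient $g_0$ does not vanish on $\Lambda$. By Lemma 5.1 and (5.1),

$$f_0=0\quad\text{whenever }\theta\in\mathcal O\text{ and }(f,g)\in\ker L_\theta.\tag{5.2}$$

*Step 1. For generic $\theta^*\in\Theta^*$,*

$$\dim\ker L^{(i)}_{\theta^*}\le e_i+\mu-1\qquad(0<i<s).\tag{5.3}$$

Consider the triples $(\theta^*,f,g)$ in which $(f,g)\in\ker L^{(i)}_{\theta^*}$ and $f$ has order $j<i$. Modulo $\xi^{j+1}$ the pair equals $(\xi^jf_j,0)$. It therefore lies in a fixed subspace of dimension at most

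$$\mu+\dim\Lambda^{(i)}-\dim\Lambda^{(j+1)}=\mu+(i-j-1)\mu+e_i-e_{j+1}.$$

Each pair imposes $(i-j-1)\mu$ independent linear conditions on $\theta^*$. Since $e_{j+1}\ge1$, the triples form a set of dimension at most $\dim\Theta^*+\mu+e_i-1$. Taking the generic fiber over $\Theta^*$ proves (5.3).

Fix $\theta^*\in\Theta^*\cap\mathcal O$ satisfying (5.3). Suppose that $L_{\theta^*}$ has a null vector $(f,g)\ne0$. Then $f\neq0$, and by (5.2) its order $a$ satisfies $1\le a<s$. Let $\mathcal A=\{\theta:\theta f=g\}$. Choose $\theta\in\mathcal A\cap\mathcal O$ at which $\theta_0$ and all the $L_\theta^{(j)}$ attain their largest ranks on the affine space $\mathcal A$. The constant terms of members of $\mathcal A$ are exactly the matrices annihilating $f_a$, so $\theta_0$ has rank $\mu-1$.

*Step 2. The map $L^{(a)}_\theta$ is onto.*

Otherwise there is $0\le b<a$ such that $L_\theta^{(b)}$ is onto and $L_\theta^{(b+1)}$ is not. In this step we work modulo $\xi^{b+1}$, with the nondegenerate pairing $\langle h,w\rangle=(h^Tw)_b$. Choose $h\ne0$ annihilating the range of $L_\theta^{(b+1)}$. Since $L_\theta^{(b)}$ is onto, $h_0\ne0$.

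The annihilator

$$\Gamma=\{(h',h''):\ \langle h',g'\rangle=\langle h'',f'\rangle\text{ for all }(f',g')\in\Lambda^{(b+1)}\}$$

contains $(h,\theta^Th)$. Apply Lemma 5.1 to it. The second alternative would give a nonzero left null vector of some $L_{\theta'}$ with $\theta'\in\mathcal O$ and $\theta'_0$ nonsingular, contrary to (5.1). Thus $h''_0=0$ on $\Gamma$. Taking annihilators again,

$$\mathcal Z=\xi^b\mathbb R^\mu\times0\subset\Lambda^{(b+1)}.$$

Since $\theta_0^*=0$, we have $\mathcal Z\subset\ker L^{(b+1)}_{\theta^*}$.

Next let $\mathcal K=\ker L^{(b+1)}_\theta$, so that $\dim\mathcal K\ge e_{b+1}+1$. If $(f',g')\in\mathcal K$ and $\delta$ is a direction of $\mathcal A$, then $\langle h,\delta f'\rangle=0$. Otherwise the rank would increase along $\theta+\epsilon\delta$.

We may take $\delta=\gamma(\theta-\theta^*)$ for any $\gamma\in\Theta$. Because $h_0\ne0$, the product $h^T\gamma$ ranges over all rows. Hence $(\theta-\theta^*)f'=0$, which shows that $\mathcal K\subset\ker L^{(b+1)}_{\theta^*}$.

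Finally, $\mathcal K\cap\mathcal Z$ is isomorphic to $\ker\theta_0$ and has dimension one. Therefore

$$\dim\ker L^{(b+1)}_{\theta^*}\ge(e_{b+1}+1)+\mu-1,$$

which contradicts (5.3).

*Step 3. The null vector cannot exist.*

Consider the map $(\theta',f',g')\mapsto g'-\theta'f'$ from $\Theta\times\Lambda$ to $\mathcal R^\mu$. At $(\theta,f,g)$, variations of $\theta$ produce $\xi^a\mathcal R^\mu$. By Step 2, variations of $(f,g)$ produce everything modulo $\xi^a$. The map is thus a submersion there, and its zero set is locally a manifold of dimension $\dim\Theta$.

By (5.2), at each nearby zero the order $j$ of $f'$ satisfies $0<j<s$. But the zeros with order $j$ form a set of dimension at most

$$\dim\Lambda_j+\dim\Theta-(s-j)\mu=\dim\Theta-e_j<\dim\Theta.$$

Finitely many such sets cannot cover the manifold. Hence $L_{\theta^*}$ is nonsingular. Since the determinant is a polynomial, the same holds at generic points of $\Theta^*$. ∎

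Reflections can cancel the winding of $\theta_0$ around a loop of plane rotations, and Algorithm SRM exploits this when $m=2$. In three dimensions there is an invariant that no constant factor can change. For a smooth map $M$ from $SO(3)$ to the nonsingular real matrices of any size, let

$$\nu(M)=\int_{SO(3)}\operatorname{tr}(\alpha\wedge\alpha\wedge\alpha),\qquad\alpha=M^{-1}dM.$$

The integrand is the pullback of the classical closed 3-form on the general linear group (see [7]). By Stokes' theorem, $\nu$ is a homotopy invariant. The formula shows that $\nu$ vanishes on constants, is unchanged by constant left and right factors, and adds over the diagonal blocks of a block triangular matrix.

For the inclusion $Q\mapsto Q$ the integrand is left invariant. Its value on the standard basis $A_1,A_2,A_3$ of skew matrices is $3\operatorname{tr}(A_1[A_2,A_3])=-6$. The inclusion therefore has an invariant $\nu_0\ne0$.

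**Theorem 5.1.** *Let $m\ge3$ and $0<r<1$. Every universal stationary method, in the sense of Definition 2.1, makes at least $(n-2)/9$ calls per step.*

*Proof.* Otherwise $n\ge9q+3$, and Section 4 applies with $\mu=3$. Choose $\theta^*\in\Theta^*\cap\mathcal O$ at which all the blocks of the second kind in Lemma 5.2 are nonsingular. By Lemmas 4.3 and 4.4, $L_{\theta^*}$ is singular. The number $\kappa$ of blocks equal to $\theta_0$ is therefore at least one.

For a small $\epsilon>0$, consider the admissible solvers $S_\theta$ with

$$\theta=\theta^*+\epsilon Q,\qquad Q\in SO(3).$$

As functions of $Q$, the blocks of the second kind are homotopic to constants. So are the factors in the equivalence of Lemma 4.4, since they are nonsingular on all of $\Theta$. It follows that

$$\nu(T)=\nu(L)=\kappa\nu_0\ne0.$$

On the other hand, $\rho(F_z)<1$ for every $Q$. The matrices $I-\tau F_z$, $0\le\tau\le1$, are then nonsingular and join $T$ to $I$. This gives $\nu(T)=0$, a contradiction. ∎

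The same test problems limit what can be done when $m\le2$.

**Theorem 5.2.** *Suppose that a universal stationary method makes $q$ calls and that $n\ge5q+1$. Then:*

1. *$q\ge\dfrac{r}{3(1-r)}$.*
2. *There is a family of admissible problems, with $\|J\|$ bounded and $\|J^{-1}\|\to\infty$, on which $1-\rho(F_z)=O(\|J^{-1}\|^{-2})$.*

*Proof.* Apply Section 4 with $\mu=1$. If $s=1$, then $L_\theta$ is a scalar affine function of $\theta_0$ that vanishes only at $0$, so $\det T$ changes sign there. This is impossible, because $\rho(I-T)<1$ implies $\det T>0$. Hence $s\ge2$.

By (4.2), the polynomial $\tilde p(w)=p(rw)$ has positive real part on the closed unit disc. Its zeros $w_i$ lie outside the disc, and at least two of them equal $1/r$. For $0\le w<1$ we have $\operatorname{Re}\,(w_i-w)^{-1}\ge-(1+w)^{-1}$. The Schwarz–Pick lemma now gives

$$\frac2{1-w^2}\ \ge\ -\frac{\tilde p'(w)}{\tilde p(w)}=\sum_i\frac1{w_i-w}\ \ge\ \frac2{1/r-w}-\frac{q-2}{1+w}.$$

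Taking $w=r^2$ proves the first statement:

$$q\ge\frac{2r}{1-r}\left(\frac{1+r^2}{1+r+r^2}-\frac r{1+r}\right)\ge\frac{2r}{1-r}\left(\frac23-\frac12\right).$$

For the second, let $\theta$ be a small real constant $\epsilon\neq0$. It enters $J$ through a term of rank one, so $\det J$ is a nonzero multiple of $\epsilon$. Thus $\|J^{-1}\|$ tends to infinity as $\epsilon\to0$ and is $O(1/|\epsilon|)$.

At $\epsilon=0$ the matrix $F_z$ has the eigenvalue $1$. Let $d(\epsilon)$ be the product of the eigenvalues that tend to $1$. This function is real analytic, with $d(0)=1$ and $d(\epsilon)\le\rho(F_z)<1$ for small $\epsilon$ of either sign. Hence $d'(0)=0$, and $1-\rho(F_z)\le1-d(\epsilon)=O(\epsilon^2)$. ∎

By (3.1), $\|K^{-1}\|=O(\|J^{-1}\|)$ when $r$ is fixed and $\|J\|$ is bounded. So for $m=1$, no universal stationary method with $q<n/5$ improves on the exponent $2$ in Theorem 3.1.

The first statement of Theorem 5.2 implies $1/(1-r)\le4q$. With Algorithm SRM and Newton's method as upper bounds, we arrive at the answer to the question of Section 1.

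**Theorem 5.3.** *Let $0<r<1$, and let $q^*$ be the least number of calls per step of a universal stationary method in the sense of Definition 2.1. Then*

$$\frac15\min\Big\{n,\frac1{1-r}\Big\}\le q^*\le24\min\Big\{n,\frac1{1-r}\Big\}\qquad\text{if }m\le2,$$

$$\frac{n-2}9\le q^*\le n+m+1\qquad\text{if }m\ge3.$$

*In particular, $q^*$ is bounded independently of $n$ if and only if $m\le2$.*

## 6. Concluding Remarks

Within the class of Definition 2.1, the dependence of Chan's convergence condition on the coupling can be removed, with a number of calls independent of $n$, exactly when there are one or two coupling equations. Algorithm SRM is slow on ill-conditioned problems, and Theorem 5.2 shows that some loss of this kind is unavoidable. Its natural role is as a fallback when the computable sufficient condition $r\|P\|<1$ for ANM fails.

The absence of memory is essential to Theorem 5.1. Suppose that ANM keeps $v$ from step to step and updates it by $v\leftarrow S_uv-S_t$, as in the differentiation of fixed point iterations [9]. The extended iteration has a fixed point at $z^*$ with $v^*=-(I-S_u)^{-1}S_t$. In the variables $u+v^*t$, $N_uu+N_tt$ and $v$, its Jacobian there is block triangular, with diagonal blocks $S_u$, $0$ and $m$ copies of $S_u$. It therefore converges locally for every $m$, with $m+1$ calls per step. For $m\ge3$, storing $m$ vectors thus achieves what no stationary method of our class can achieve with $o(n)$ calls.

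The lower bounds do not cover steps that fail to be differentiable at the solution, such as restarted GMRES, or methods that violate (2.1). We do not know whether the threshold persists for these larger classes, or whether the exponent $4$ in Theorem 3.1 is optimal for $m=2$.
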